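# A Simple Proof of the Hierarchy Theorem for Learning Correction Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correction grammar describes a language by membership guesses that it may revise, with the revisions counted down from a notation for a constructive ordinal. Carlucci, Case and Jain proved that, for notations $u <_o v$, some class of computable languages is learnable in the limit from text with $v$-correction grammars but not with $u$-correction grammars, even from informant and with any fixed number of errors. We give a short proof. The witnessing languages are obtained by copying finite pieces of a diagonal set that does not depend on the learner. The construction looks only at the *size* of the learner's conjectures, and it uses no recursion theorem. A second copying rule gives the stronger separations known for the finite levels.

## 1 Introduction and Motivation

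We consider the learning of *correction grammars* in Gold's model [10]. Burgin [4] proposed describing a language by two grammars, the second of which removes items generated by the first. Carlucci, Case and Jain [5] made such descriptions the conjectures of a learner, and extended them through the Ershov Hierarchy [9]. For an ordinal notation $u$, a $u$-correction grammar starts by rejecting every item. Each time it revises its verdict on an item, it must lower a counter for that item, which starts at $u$.

The Hierarchy Theorem of [5] says that a larger counter always gives more learning power in the explanatory model, where the learner must converge to one grammar. Its strongest form [5, Corollary 20] provides, for each $v$, a single class that separates level $v$ from all lower levels. We prove this form directly (Theorem 4), and deduce the strict inclusions of [5, Theorem 19]. We also prove the strengthening for the finite levels, including its versions with errors (Theorem 6; compare [5, Theorems 21, 23 and 24]).

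The only earlier proof known to us is that of [5]. It treats the successor case by applying the Recursion Theorem in the programming system of Case and Royer [7]. A stage construction simulates the learner's current conjecture, and builds both an opposing language and its ordinal counter while maintaining three invariants. Limit notations and the single separating class are then handled separately. The finite levels use another construction, with four invariants and a growing set of frozen positions.

Our simplification is to diagonalize *before* consulting the learner. One fixed set $D$ disagrees with every $u$-correction grammar at known positions. So, for each $b$, a finite piece of $D$ lying above $b$ refutes all grammars $p\le b$ at once. We copy that piece until the learner outputs a number greater than $b$, and then we move to a later piece. If we move infinitely often, the learner diverges. If we stop moving, its conjectures are too small to be right. The counter of $D$ serves for every language obtained by copying, so the construction has no counter to maintain.

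Several ingredients are borrowed. The set $D$ is the usual diagonal set for a level of the Ershov Hierarchy. Refuting all small programs on a finite set is a standard device in the study of program size; see [7] for that subject in the case of correction grammars. The dichotomy between divergence and error is classical [2, 6, 8]. It is also used in [5], as is the coding of information into the least element of a language. For the finite levels we take from [5] the idea of considering the largest number of corrections that occurs infinitely often. A related separation, between c.e. indices and decision procedures, is proved in [1] by self-reference.

Section 2 fixes the definitions. Section 3 proves the general hierarchy and then its strengthening for the finite levels. Section 4 compares the two arguments.

## 2 Preliminaries

### 2.1 Notation and Recursion Theory Background

We write $\mathbf N$ for the natural numbers and $\subset$ for proper inclusion. Sets are identified with their characteristic functions, and limits of sets are pointwise. We use Cantor's pairing function $\langle\cdot,\cdot\rangle$, with $\pi_1(\langle p,y\rangle)=p$. It satisfies $\langle p,y\rangle\ge\max(p,y)$.

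Let $(O,<_o)$ be Kleene's system of ordinal notations [11, Chapter 11]. The relation $<_o$ is transitive and well-founded, and $\{u\mid u<_o v\}$ is c.e. uniformly in $v\in O$. The notation for the finite ordinal $k$ is written $\underline k$.

### 2.2 The Ershov Hierarchy

A *count-down* is an infinite sequence of pairs in $\{0,1\}\times O$ in which each pair after the first either equals its predecessor or has a $<_o$-smaller notation. Every count-down is eventually constant. By transitivity, reading a count-down along a non-decreasing sequence of positions gives another count-down.

**Definition 1 (see [3, 5, 9]).** A *$u$-approximation* is a computable function $(x,s)\mapsto(h(x,s),F(x,s))$ which, for each $x$, is a count-down with $h(x,0)=0$ and $F(x,0)\le_o u$. It approximates the set $\{x\mid\lim_s h(x,s)=1\}$. The sets that have $u$-approximations form the class $\Sigma^{-1}_u$.

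A *programming system* for $\Sigma^{-1}_u$ is a uniformly computable sequence of $u$-approximations that covers all of $\Sigma^{-1}_u$. It is *acceptable* if every such system can be computably translated into it. As in [5], conjectures are interpreted in an acceptable system $W^u$, and $p$ is called a *$u$-correction grammar* for the set $W^u_p$. Since acceptable systems translate into each other, the choice does not matter. We use two properties.

**(P1)** There are functions $\theta_p(x,s)$ and $F_p(x,s)$, computable in $p,x,s$, such that $(\theta_p,F_p)$ is a $u$-approximation of $W^u_p$.

**(P2)** A total computable function converts any program for a $u$-approximation into a $u$-correction grammar for the approximated set.

Property (P1) is part of the definition. For (P2), associate the following $u$-approximation with an arbitrary program. On input $x$, start with $(0,u)$ and compute the program's outputs on $(x,0),(x,1),\ldots$ in turn. Adopt each output once it is verified to be a legal next pair, and repeat the current pair while waiting. This gives a programming system, which we translate into $W^u$.

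### 2.3 Learning Criteria

A *text* for $L$ is an infinite listing of exactly the elements of $L$, with pauses allowed. An *informant* for $L$ lists the pairs $(x,L(x))$, $x\in\mathbf N$. The *canonical* informant lists them in increasing order of $x$, and $L[s]$ denotes its first $s$ entries.

A *learner* is a computable map from finite data sequences to $\mathbf N$. As in [5], learners are total. This loses no generality, since conjectures can be delayed until their computations halt. The *errors* of a conjecture $p$ for $L$ are the numbers on which $W^u_p$ and $L$ disagree.

**Definition 2 ([5]).** Let $n\in\mathbf N$, and let $\mathcal L$ be a class of c.e. languages.

(a) $\mathcal L\in\mathbf{Cor}^u\mathbf{TxtEx}^n$ if some learner, on every text for every $L\in\mathcal L$, converges to a $u$-correction grammar with at most $n$ errors.

(b) $\mathcal L\in\mathbf{Cor}^u\mathbf{TxtBc}^n$ if some learner, on every such text, from some point on outputs only $u$-correction grammars with at most $n$ errors.

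We omit $n$ when it is $0$, and replace it by $*$ to allow any finite number of errors. Writing $\mathbf{Inf}$ for $\mathbf{Txt}$ replaces texts by informants.

An informant yields a text, so each $\mathbf{Txt}$ criterion is contained in its $\mathbf{Inf}$ counterpart. If $u<_o v$, every $u$-approximation is a $v$-approximation. Hence (P1) and (P2) give $\mathbf{Cor}^u\mathbf I\subseteq\mathbf{Cor}^v\mathbf I$ for each of these criteria $\mathbf I$.

## 3 Hierarchy Results

Fix $v\in O$. A *tag* is a number $e$ that codes an error bound $n$, a program for a learner $\mathbf M$, and programs for the functions $\theta,F$ of (P1) for some $u<_o v$. For each tag we build a language on which its learner fails.

Given a tag, put
$$D_s(x)=1-\theta_{\pi_1(x)}(x,s),\qquad G(x,s)=F_{\pi_1(x)}(x,s),\qquad D=\lim_s D_s .$$
Then $D_0=\mathbf N$, the pairs $(D_s(x),G(x,s))$ form a count-down for each $x$, and
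$$D\text{ and }W^u_p\text{ disagree on }\langle p,y\rangle,\text{ for all }p\text{ and }y. \tag{1}$$

Let $B_0,B_1,\ldots$ be finite sets of numbers greater than $e$. *Copying* on these sets means forming the sequence
$$A_0=\{x\mid x\ge e\},\qquad 
A_{s+1}(x)=\begin{cases}D_{s+1}(x)&\text{if }x\in B_s,\\ A_s(x)&\text{otherwise.}\end{cases}$$
Since $A_s$ depends only on the earlier sets $B_0,\ldots,B_{s-1}$, we may use it in choosing $B_s$.

**Lemma 3.** *Suppose an algorithm, given any tag $e$, generates such sets $B_0,B_1,\ldots$. Then $L_e=\lim_s A_s$ exists for every tag $e$, and $\{L_e\mid e\text{ is a tag}\}\in\mathbf{Cor}^v\mathbf{TxtEx}$.*

*Proof.* Fix a tag $e$ and a number $x$. Let $t_s$ be the largest $t$ with $1\le t\le s$ and $x\in B_{t-1}$, or $0$ if there is none. The sequence $t_s$ is non-decreasing. If $x>e$, then $A_s(x)=D_{t_s}(x)$. If $x\le e$, then $A_s(x)$ and $t_s$ are constant. In either case, as $G(x,0)\le_o u<_o v$, the sequence
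$$(0,v),\quad (A_0(x),G(x,t_0)),\quad (A_1(x),G(x,t_1)),\quad\ldots$$
is a count-down. So $L_e$ exists and has a $v$-approximation computable uniformly in $e$.

By S-m-n and (P2), there is a total computable $g$ with $W^v_{g(e)}=L_e$ for all tags $e$. Since $\min(L_e)=e$, the class is learned by applying $g$ to the least number seen so far. □

### 3.1 The General Hierarchy

**Theorem 4.** *For every $v\in O$ there is a class of computable languages that belongs to $\mathbf{Cor}^v\mathbf{TxtEx}$, but does not belong to $\mathbf{Cor}^u\mathbf{InfEx}^n$ for any $u<_o v$ and $n\in\mathbf N$.*

*Proof.* Given a tag $e$, let
$$I(b)=\{\langle p,y\rangle\mid p\le b<y\le b+n+1\}.$$
This is a finite set of numbers greater than $b$. Put $b_0=e$ and copy on $B_s=I(b_{s+1})$, where
$$b_{s+1}=\begin{cases}b_s+s&\text{if }\mathbf M(A_s[s])>b_s\quad\text{(we then call $s$ a jump)},\\ b_s&\text{otherwise.}\end{cases}$$
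Every choice of $u<_o v$, $n$ and $\mathbf M$ has a tag. So, by Lemma 3, it suffices to show that $L=L_e$ is computable and that $\mathbf M$ fails on its canonical informant.

*Case 1: There are infinitely many jumps.* From a jump $s$ onwards, only numbers greater than $s$ are copied, so $L[s]=A_s[s]$. Thus $L$ is computable: to decide $x$, wait for a jump $s>x$. Moreover, $\mathbf M(L[s])>b_s$ at every jump, and $b_s\to\infty$. So $\mathbf M$ does not converge.

*Case 2: There are finitely many jumps.* Let $b$ be the final value of $b_s$. Only finitely many numbers are ever copied, so $L$ is cofinite and $A_s=L$ for all large $s$. Hence $\mathbf M(L[s])\le b$ for all large $s$. But $B_s=I(b)$ for all large $s$, so $L$ agrees with $D$ on $I(b)$. By (1), every grammar $p\le b$ makes at least $n+1$ errors on $L$. □

Taking $v$ to be the successor of $u$ gives [5, Theorem 17], and taking $v$ to be a limit notation gives [5, Corollary 18]. With the inclusions of Section 2.3 we obtain [5, Theorem 19]:

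**Corollary 5.** *If $u<_o v$ and $n\in\mathbf N$, then*

(a) $\mathbf{Cor}^u\mathbf{TxtEx}^n\subset\mathbf{Cor}^v\mathbf{TxtEx}^n$;

(b) $\mathbf{Cor}^u\mathbf{InfEx}^n\subset\mathbf{Cor}^v\mathbf{InfEx}^n$.

In Case 1 the learner outputs infinitely many distinct grammars. The same proof therefore defeats learners that may vacillate among finitely many grammars with at most $n$ errors each. This extension was announced in [5, Section 6].

### 3.2 The Finite Levels

A behaviourally correct learner may output arbitrarily large conjectures, so we now have to refute it infinitely often. Only the choice of the sets $B_s$ changes.

**Theorem 6.** *For every $k\in\mathbf N$ there is a class of computable languages that belongs to $\mathbf{Cor}^{\underline{k+1}}\mathbf{TxtEx}$, but neither to $\mathbf{Cor}^{\underline k}\mathbf{InfEx}^*$ nor to $\mathbf{Cor}^{\underline k}\mathbf{InfBc}^n$ for any $n\in\mathbf N$.*

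*Proof.* Let $v=\underline{k+1}$, and let $e$ be a tag. Then $D_s(x)$ changes at most $k$ times for each $x$. Put $m_s=\pi_1(s)$, so that $m_s\le s$ and $m_s$ takes every value infinitely often. At stage $s$, let
$$C_s=\{\langle \mathbf M(A_s[m_s]),\,y\rangle\mid e+m_s<y\le e+m_s+n+1\}.$$
Let $c_s\le k(n+1)$ be the total number of changes in the sequences $D_0(x),\ldots,D_{s+1}(x)$ for $x\in C_s$. Call $s$ a *record* if no $t<s$ has both $m_t\ge m_s$ and $c_t\ge c_s$. Copy on $B_s=C_s$ if $s$ is a record, and on $B_s=\emptyset$ otherwise. By Lemma 3, it again suffices to show that $L=L_e$ is computable and that $\mathbf M$ fails on it.

There are infinitely many records, since $m_s$ is unbounded. Let $c$ be the largest value that $c_s$ takes at infinitely many records. Choose $a$ such that every record $s\ge a$ has $c_s\le c$. Then, for every stage $t$,
$$m_t\ge a\quad\Longrightarrow\quad c_t\le c, \tag{2}$$
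because the first counterexample would be a record with $t\ge m_t\ge a$.

Call a record $s$ *good* if $c_s=c$ and $m_s\ge a$. Along the records with $c_s=c$, the numbers $m_s$ strictly increase. So there are good records with arbitrarily large $m_s$.

Let $s$ be good. Every later record $t$ has $c_t\le c_s$, and therefore $m_t>m_s$. So from stage $s$ onwards only numbers greater than $m_s$ are copied, and
$$A_t[m_s]=L[m_s]\quad\text{for all }t\ge s. \tag{3}$$
Given the constants $a$ and $c$, goodness is decidable. Hence $L$ is computable.

There are arbitrarily large $t$ with $m_t=m_s$. For these, (3) gives $C_t=C_s$, and (2) gives $c_t\le c_s$. So the approximation to $D$ never changes on $C_s$ after time $s+1$. Stage $s$ therefore copies the final values of $D$ on $C_s$, and later copying preserves them. By (1) and (3), the conjecture $\mathbf M(L[m_s])$ errs on all $n+1$ elements of $C_s$, and these exceed $m_s$.

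Thus $\mathbf M$ infinitely often outputs a conjecture with more than $n$ errors. If it converges, its final conjecture errs on arbitrarily large numbers. So it fails under both criteria. □

**Corollary 7.** *For all $k,n\in\mathbf N$ and $\mathbf I\in\{\mathbf{TxtBc}^n,\mathbf{InfBc}^n,\mathbf{TxtEx}^*,\mathbf{InfEx}^*\}$, we have $\mathbf{Cor}^{\underline k}\mathbf I\subset\mathbf{Cor}^{\underline{k+1}}\mathbf I$.*

## 4 Conclusions

Both hierarchies of [5] follow by copying from a fixed diagonal set. The additional correction available at level $v$ is spent once, in Lemma 3, to pass from the empty set to $A_0$. Every later correction is paid for by the counter of $D$.

The two proofs also show where the finite levels differ from the others. Theorem 4 needs only that the approximation to $D$ settles on each finite set. Theorem 6 needs a common finite bound on the numbers $c_s$, which is unavailable from level $\omega$ onwards. This agrees with the collapse of the behaviourally correct hierarchy at $\omega$ [5, Theorem 35], which we have neither used nor reproved.

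## References

1. J. Berger, M. Böther, V. Doskoč, J. Gadea Harder, N. Klodt, T. Kötzing, W. Lötzsch, J. Peters, L. Schiller, L. Seifert, A. Wells and S. Wietheger. Learning languages with decidable hypotheses. arXiv:2011.09866, 2020.
2. L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.
3. C. J. Ash and J. F. Knight. Recursive structures and Ershov's hierarchy. *Mathematical Logic Quarterly*, 42:461–468, 1996.
4. M. Burgin. Grammars with prohibition and human-computer interaction. In *Proceedings of the 2005 Business and Industry Symposium and the 2005 Military, Government, and Aerospace Simulation Symposium*, pages 143–147. Society for Modeling and Simulation, 2005.
5. L. Carlucci, J. Case and S. Jain. Learning correction grammars. *Journal of Symbolic Logic*, 74(2):489–516, 2009. Result numbers refer to the authors' manuscript.
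6. J. Case. The power of vacillation in language learning. *SIAM Journal on Computing*, 28(6):1941–1969, 1999.
7. J. Case and J. Royer. Program size complexity of correction grammars. Working paper, 2008. The programming system is reproduced in [5, Section 2.3].
8. J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.
9. Y. L. Ershov. A hierarchy of sets I, II, III. *Algebra and Logic*, volumes 7 (1968) and 9 (1970).
10. E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
11. H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
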